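\documentclass[a4paper]{llncs}
\usepackage{amssymb,amsmath,booktabs,times}

\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Rscr}{\mathcal{R}}
\newcommand{\Escr}{\mathcal{E}}
\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\Wscr}{\mathcal{W}}
\newcommand{\Gscr}{\mathcal{G}}
\newcommand{\Kscr}{\mathcal{K}}
\newcommand{\Uscr}{\mathcal{U}}
\newcommand{\CS}{\mathcal{CS}}
\newcommand{\GS}{\mathcal{GS}}
\newcommand{\Time}{\mathsf{Time}}
\newcommand{\Tick}{\mathsf{Tick}}
\newcommand{\At}{\mathsf{At}}
\newcommand{\Occ}{\mathsf{Occ}}
\newcommand{\Turn}{\mathsf{Turn}}
\newcommand{\Used}{\mathsf{Used}}
\newcommand{\St}{\mathsf{St}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\Goal}{\underline{\mathsf{G}}}
\newcommand{\Crit}{\underline{\mathsf{K}}}
\newcommand{\lw}{\mathrm{lw}}
\newcommand{\ow}{\mathrm{ow}}
\newcommand{\Res}{\mathrm{Res}}
\newcommand{\values}{\mathrm{Values}}
\newcommand{\dom}{\mathrm{dom}}
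\newcommand{\tupd}{t_{\mathrm{upd}}}
\newcommand{\tend}{t_{\mathrm{end}}}
\newcommand{\lra}{\longrightarrow}
\newcommand{\Sig}[1]{\Sigma^{\mathsf{P}}_{#1}}
\newcommand{\PT}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\EXPT}{\mathsf{EXPTIME}}
\newcommand{\NEXPT}{\mathsf{NEXPTIME}}
\newcommand{\EXPS}{\mathsf{EXPSPACE}}

\title{Time-Bounded Resilience without\\ Simplicity or Bounded Facts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A system is \emph{resilient} if it can replan and still meet its goal when an adversary disrupts it. Ban Kirigin, Comer, Kanovich, Scedrov, and Talcott proved that time-bounded resilience against $n$ disruptions is $\Sig{2n+1}$-complete for progressing planning scenarios that are $\eta$-simple and have facts of bounded size. We determine the complexity for progressing scenarios without either hypothesis. For fixed $n$ and fixed or unary time bounds, the problem is $\Sig{2n+2}$-complete. In the same setting, if the critical patterns and the update rules are restricted to hereditary classes defined by syntactic shape, then it is complete for one of $\NP$, $\Sig{2}$, $\Sig{2n+1}$, and $\Sig{2n+2}$, and two fractional covering numbers determine which. When $n$ and the time bounds belong to the input, the problem is $\PSPACE$-complete for unary time bounds, $\NEXPT$-complete for binary time bounds and unary $n$, and $\EXPS$-complete if all are binary. A unary bound on fact size lowers the last two classes to $\PSPACE$ and $\EXPT$.
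\end{abstract}

\section{Introduction}
\label{sec:intro}
Resilience is the capacity of a system to complete its mission by changing its plan after a disruption. Alturki et al.~\cite{alturki} expressed this property in timed multiset rewriting (MSR), with one set of rules for the actions of the system and another for the \emph{updates} imposed on it. Ban Kirigin et al.~\cite{tbr} introduced a time-bounded version. A planning scenario is \emph{$(n,a,b)$-resilient} if it can reach a goal within $a+b$ time units, avoiding critical configurations, although up to $n$ updates occur during the first $a$ units.

The main theorem of~\cite{tbr} states that, for fixed $n,a,b$, this property is $\Sig{2n+1}$-complete for progressing planning scenarios (PPSs) under two hypotheses. The facts in traces must have bounded size, and the scenario must be \emph{$\eta$-simple}, meaning that each pattern describing critical configurations has fewer than $\eta$ variables. Without the second hypothesis, that paper gives a $\Sig{2n+2}$ upper bound but no matching lower bound. It also asks for more general conditions under which the compliance of a trace can be tested in polynomial time.

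\subsubsection{Main Contributions.}
We remove both hypotheses and identify the features of a scenario that determine its complexity. Two parameters are involved, each the optimum of a small linear program. The \emph{link width} $\lw$ of a pattern or rule measures how many of its atoms are needed to cover the dependencies among all of them. The \emph{output width} $\ow$ of a rule measures how many are needed to determine the effect of applying it.
\begin{enumerate}
\item For fixed $n$ and fixed or unary $a,b$, resilience is in $\Sig{2n+1}$ for PPSs whose critical patterns have bounded link width, with no bound on the size of facts (Theorem~\ref{thm:upper}). Every $\eta$-simple scenario qualifies. For arbitrary PPSs the problem is $\Sig{2n+2}$-complete (Corollary~\ref{cor:main}).
\item In the same setting, we classify the problem for every hereditary class $\Kscr$ of critical patterns and every hereditary class $\Uscr$ of update rules (Definition~\ref{def:hereditary}, Corollary~\ref{cor:main}). Table~\ref{tab:main} gives the result. The lower bounds use no function symbols and only predicates of arity at most three, whereas the arities in the reduction of~\cite{tbr} grow with the input.
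\item We answer the question about compliance for hereditary classes. Compliance is in $\PT$ if the link width is bounded, and is $\coNP$-complete otherwise (Corollary~\ref{cor:compliance}).
\item We determine the complexity for PPSs when $n,a,b$ are part of the input, with and without a bound on fact size (Theorem~\ref{thm:input}). This bound changes the resulting class only when the time bounds are binary.
\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{l@{\hspace{20pt}}c@{\hspace{20pt}}c}
\toprule
 & $\lw(\Kscr)<\infty$ & $\lw(\Kscr)=\infty$ \\
\midrule
$\ow(\Uscr)<\infty$ and $\lw(\Uscr)<\infty$ & $\NP$ & $\Sig{2}$ \\[2pt]
$\ow(\Uscr)<\infty$ and $\lw(\Uscr)=\infty$ & $\Sig{2}$ & $\Sig{2}$ \\[2pt]
$\ow(\Uscr)=\infty$ & $\Sig{2n+1}$ & $\Sig{2n+2}$ \\
\bottomrule
\end{tabular}
\medskip
\caption{Completeness of $(n,a,b)$-resilience for PPSs over hereditary classes $\Kscr$ and $\Uscr$, for fixed $n\geq 1$ and fixed or unary $a,b$.}
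\label{tab:main}
\end{table}

\subsubsection{Expository Example.}
Consider the conference trip of~\cite{tbr}, made now by a group of $g$ researchers. Let $\At(y,x)@T$ mean that researcher $y$ reaches city $x$ at time $T$. Suppose it is critical for all of them to reach one and the same city after a deadline:
\begin{equation}
\label{eq:example}
\big\langle\, \{\underline{\mathsf{Deadline}}@T_0,\ \At(y_1,x)@T_1,\ldots,\At(y_g,x)@T_g\},\ \{T_i>T_0 \mid 1\leq i\leq g\}\,\big\rangle.
\end{equation}
No fixed $\eta$ accommodates all $g$. However, once the deadline and one $\At$ atom have been matched, the other atoms interact only by needing distinct facts. The link width is therefore at most two. On the side of the adversary, the flight delay rule of~\cite{tbr} has link width zero and output width one. With such rules, resilience is in $\NP$ for every fixed $n,a,b$. A strike that delays $g$ flights of the adversary's choice in a single step has output width $g$. It is this freedom of choice within one update that produces the higher levels of the hierarchy.

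\subsubsection{Outline.}
Section~\ref{sec:msr} recalls timed MSR, and Section~\ref{sec:problems} defines the verification problems and the two widths. Section~\ref{sec:complexity} proves the classification for fixed $n$. Section~\ref{sec:input} treats $n,a,b$ as input. Section~\ref{sec:related} discusses related work and remaining questions.

\section{Multiset Rewriting Systems}
\label{sec:msr}
We use the model of~\cite{tbr}, which builds on~\cite{alturki,formats}.

\subsection{Patterns and Rules}

\subsubsection*{Configurations.}
Let $\Sigma$ be a finite typed first-order alphabet, and let $\Gscr$ be a separate supply of \emph{ground constants}, with infinitely many of each type. A \emph{fact} $F@t$ consists of a ground atomic formula $F$ over $\Sigma\cup\Gscr$ and a timestamp $t\in\mathbb{N}$. Its \emph{size} is the number of occurrences of symbols of $\Sigma$ in $F$. A \emph{configuration} $\Sscr$ is a finite multiset of facts, exactly one of which has the form $\Time@t$. This $t$ is the \emph{global time}, and facts with larger timestamps are \emph{future} facts. The set $\values(\Sscr)$ consists of the timestamps and the ground terms, including subterms, that occur in $\Sscr$.

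\subsubsection*{Patterns.}
An \emph{atom} has the form $F@(T+D)$, where $F$ is an atomic formula over $\Sigma$ that may contain first-order variables, $T$ is a time variable, and $D\in\mathbb{N}$. We omit $D$ when it is zero. A \emph{constraint} has the form $T_1>T_2\pm D$ or $T_1=T_2\pm D$. A \emph{pattern} $\langle W,\Cscr\rangle$ consists of a finite multiset $W$ of atoms and a finite set $\Cscr$ of constraints on their time variables. A \emph{match} of the pattern in $\Sscr$ is a substitution $\sigma$ from the variables of $W$ to $\values(\Sscr)$ such that $\Cscr\sigma$ holds and $W\sigma\subseteq\Sscr$ as multisets. In particular, different atoms must use different occurrences of facts.

A pattern with two $\Time$ atoms has no match, so we assume that there is at most one. In the patterns of the model it has the form $\Time@T$, and we call this $T$ the \emph{clock}.

\subsubsection*{Rules.}
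Time advances through the rule $\Tick$, namely $\Time@T\lra\Time@(T+1)$. Every other rule is \emph{instantaneous} and has the form
\begin{equation}
\label{eq:rule}
\begin{array}{l}
\Time@T,\ \Wscr,\ F_1@T_1,\ldots,F_c@T_c \mid \Cscr \\
\qquad\lra\ \Time@T,\ \Wscr,\ Q_1@(T+D_1),\ldots,Q_d@(T+D_d).
\end{array}
\end{equation}
Its left side, with the guard $\Cscr$, is a pattern called the \emph{precondition}. The multiset $\Wscr$ is the \emph{side condition}, the atoms $F_i@T_i$ are \emph{consumed}, and the atoms $Q_j@(T+D_j)$ are \emph{created}. To apply the rule to $\Sscr$, one chooses a match of the precondition and sends the variables that occur only on the right to distinct \emph{fresh} constants in $\Gscr\setminus\values(\Sscr)$. The instances of the consumed atoms are then replaced by those of the created atoms. A \emph{trace} is a finite sequence of configurations, each obtained from its predecessor by applying a rule.

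\subsection{Progressing Planning Scenarios}

\begin{definition}[Progressing Rule, \cite{formats}]
The rule (Eq.~\ref{eq:rule}) is \emph{progressing} if $c=d$, its guard contains $T\geq T_i$ for $1\leq i\leq c$, and some $D_j$ is positive.
\end{definition}

\noindent We leave the constraints $T\geq T_i$ implicit when displaying rules.

\begin{definition}[Progressing Planning Scenario, \cite{alturki,tbr}]
Let the predicates other than $\Time$ be partitioned into \emph{goal}, \emph{critical}, and \emph{system} predicates. A \emph{PPS} is a tuple $A=(\Rscr,\GS,\CS,\Escr,\Sscr_0)$ of finite objects, as follows.
\begin{itemize}
\item The \emph{system rules} $\Rscr$ are $\Tick$ and progressing rules that consume and create only system facts.
\item The \emph{update rules} $\Escr$ are progressing rules that neither consume nor create critical facts.
\item $\GS$ and $\CS$ are sets of \emph{goal patterns} and \emph{critical patterns}. These are patterns with atoms of the form $F@T$ that mention a goal predicate and a critical predicate, respectively.
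\item $\Sscr_0$ is the initial configuration.
\end{itemize}
A configuration is a \emph{goal} if some pattern of $\GS$ has a match in it, and is \emph{critical} if some pattern of $\CS$ does. A trace is \emph{compliant} if none of its configurations is critical.
\end{definition}

Goal and critical predicates are underlined. A \emph{system successor} or \emph{update successor} of a configuration is the result of applying one rule of $\Rscr$ or of $\Escr$. As an input, a scenario includes its alphabet, has its terms written out in full, and has its numbers in binary. Throughout, $N$ denotes the length of the input.

\section{Time-Bounded Resilience Problems}
\label{sec:problems}
It is convenient to state resilience in terms of absolute deadlines.

\begin{definition}[$(n,a,b)$-resilience, \cite{tbr}]
\label{def:res}
Let $A$ be a PPS with initial global time $t_0$, let $a\geq 1$ and $b\geq 0$, and put $\tupd=t_0+a$ and $\tend=t_0+a+b$. A configuration $\Sscr$ is \emph{$k$-good} if there is a trace of system rules starting at $\Sscr$, called a \emph{witness}, such that
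\begin{enumerate}
\item the trace is compliant and ends in a goal with global time at most $\tend$; and
\item if $k>0$, then for each configuration of the trace with global time at most $\tupd$, every update successor of that configuration is $(k-1)$-good.
\end{enumerate}
The scenario $A$ is \emph{$(n,a,b)$-resilient} if $\Sscr_0$ is $n$-good.
\end{definition}

This is equivalent to~\cite[Definition~11]{tbr}. There, a reaction that starts at time $t_0+d$ receives the parameters $a-d$ and $b$, which describe the same two deadlines.

\begin{remark}
\label{rem:fresh}
Rules and patterns mention no element of $\Gscr$. A type-preserving permutation of $\Gscr$ therefore preserves traces, goals, and critical configurations, and hence also $k$-goodness. Two applications of a rule with the same match differ only by such a permutation. Our algorithms may thus pick fresh constants in any fixed way.
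\end{remark}

We next define the structure by which patterns and rules are classified.

\begin{definition}[Shape]
Let $V$ be the set of occurrences of atoms other than $\Time$ in a pattern. For a variable $x$ other than the clock, let $V(x)\subseteq V$ consist of the atoms containing $x$. The \emph{links} of the pattern are
\begin{itemize}
\item the sets $V(x)$ with at least two elements, and
\item the sets $V(T_1)\cup V(T_2)$, where $T_1$ and $T_2$ are distinct variables, neither of them the clock, that occur together in a constraint.
\end{itemize}
The \emph{shape} of the pattern is $(V,L,\emptyset)$, where $L$ is its set of links. The shape of an instantaneous rule is $(V,L,O)$, where $V$ and $L$ come from its precondition and $O$ is its set of \emph{outputs}. These are
\begin{itemize}
\item the sets $\{B\}$, where $B$ is a consumed atom, and
\item the sets $V(x)$, where $x$ is a first-order variable that occurs both in the precondition and in a created atom.
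\end{itemize}
\end{definition}

\noindent Each atom has just one time variable, so every link has at least two elements.

\begin{definition}[Link Width and Output Width]
For a family $E$ of nonempty subsets of $V$, let $\tau^*(V,E)$ be the least total weight of a function $\lambda:V\to\mathbb{R}_{\geq 0}$ such that $\lambda(e):=\sum_{B\in e}\lambda(B)\geq 1$ for every $e\in E$. A pattern or rule of shape $(V,L,O)$ has \emph{link width} $\lw=\tau^*(V,L)$ and \emph{output width} $\ow=\tau^*(V,O)$. The width of a class is the supremum of the widths of its members, and is zero for the empty class.
\end{definition}

Both widths, and optimal weights, are computable in polynomial time by linear programming. A pattern with fewer than $\eta$ variables has $\lw<\eta$: for each variable other than the clock, put weight one on an atom containing it. In (Eq.~\ref{eq:example}), weight one on each of the first two atoms covers all links.

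\begin{definition}[Hereditary Class]
\label{def:hereditary}
A shape $(V',L',O')$ is a \emph{subshape} of $(V,L,O)$ if $V'$ can be identified with a subset of $V$ so that
\[
L'\subseteq\{e\cap V'\mid e\in L\}\qquad\text{and}\qquad O'\subseteq\{e\cap V'\mid e\in O\}.
\]
A class of critical patterns is \emph{hereditary} if it contains every critical pattern, over any alphabet, whose shape is a subshape of the shape of a member. Hereditary classes of progressing update rules are defined in the same way.
\end{definition}

Thus a hereditary class restricts only shapes, and it permits the deletion of atoms, links, and outputs. We write $\Res_{n,a,b}(\Kscr,\Uscr)$ for the problem of deciding $(n,a,b)$-resilience of a PPS with $\CS\subseteq\Kscr$ and $\Escr\subseteq\Uscr$. These inclusions are a promise on the input, so the classes need not be decidable. No further condition is placed on system rules, goal patterns, or the size of facts. Hardness always refers to polynomial-time many-one reductions.

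\section{Computational Complexity for a Fixed Number of Updates}
\label{sec:complexity}
We first treat the basic tasks of following a trace, matching a pattern, and listing the results of an update. The upper and lower bounds for resilience come afterwards.

\subsection{Traces, Matches, and Updates}

\begin{proposition}[cf.~\cite{formats,tbr}]
\label{prop:length}
Suppose that a trace of progressing rules and at most $h$ applications of $\Tick$ starts from a configuration with $m$ facts. Then all its configurations have $m$ facts, and it has fewer than $(h+1)m$ steps.
\end{proposition}
\begin{proof}
A progressing rule preserves the number of facts and decreases the number of non-future facts. The $\Time$ fact is never a future fact, so at most $m-1$ instantaneous steps occur consecutively. The total is at most $(h+1)(m-1)+h$. \qed
\end{proof}

A short trace may contain exponentially large facts, since a rule can replace $x$ by $f(x,x)$. We deal with this by sharing subterms, as is done in the analysis of security protocols~\cite{rt}. A \emph{term table} is a list without repetitions in which each entry is a constant, or a function symbol with pointers to earlier entries. Two entries denote the same term only if they are the same entry. From now on, a configuration is stored as a term table and a list of facts whose arguments are pointers.

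For an atom $B$ and a fact of $\Sscr$, there is at most one substitution from the variables of $B$ to $\values(\Sscr)$ that sends $B$ to that fact. We call it their \emph{local match}. A \emph{placement} of a pattern is an injection from its occurrences of atoms to the occurrences of facts in $\Sscr$. It is \emph{valid} if all its local matches exist, agree with one another, and together satisfy the constraints. A valid placement determines a match, and every match arises in this way. A \emph{script} is a sequence of rules, each with a placement.

\begin{proposition}
\label{prop:replay}
Local matches can be computed, and placements tested for validity, in polynomial time. Given a scenario, a configuration, and a script, one can decide in polynomial time whether the script describes a trace from that configuration, and if so compute all configurations of the trace.
\end{proposition}
\begin{proof}
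To compute a local match, traverse the syntax tree of the atom while following the corresponding pointers of the fact. At a variable, record the pointer or compare it with the one already recorded. The traversal visits only the nodes of the atom. Agreement of local matches is again comparison of pointers and timestamps.

To apply a rule, build the created terms from the leaves upward, looking up each entry before inserting it. This adds at most one entry for each symbol of the rule, so the table grows linearly with the length of the script. Each new timestamp is the global time plus a number written in the rule, and so has polynomially many bits. \qed
\end{proof}

We use the following result of Grohe and Marx~\cite{gm}, in the form given in~\cite[Lemma~2 and Theorem~6]{agm}. Let each $R_i$ be a set of at most $m$ assignments to a set $Y_i$ of variables. Their \emph{join} consists of the assignments to $\bigcup_i Y_i$ whose restriction to each $Y_i$ lies in $R_i$. Suppose there are weights $\lambda_i\geq 0$ of total at most $w$ such that $\sum_{i:\,y\in Y_i}\lambda_i\geq 1$ for each variable $y$. Then the join has at most $m^w$ elements and, for fixed $w$, is computable in polynomial time.

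\begin{lemma}
\label{lem:list}
Fix $w$. Suppose we are given a pattern, a configuration with $m$ facts, and a set $X$ of variables of the pattern that excludes the clock. Suppose also that some $\lambda:V\to\mathbb{R}_{\geq0}$ of total weight at most $w$ satisfies $\lambda(V(x))\geq 1$ for all $x\in X$. Then we can compute in polynomial time a list of at most $m^w$ substitutions with domain $X$ that contains the restriction to $X$ of every match.
\end{lemma}
\begin{proof}
For each atom $B$ that contains a variable of $X$, let $R_B$ consist of the restrictions to $X$ of its at most $m$ local matches. Take the join of the sets $R_B$. If $X$ is empty, list only the empty substitution. \qed
\end{proof}

\begin{proposition}
\label{prop:match}
Fix $w$. Given a pattern of link width at most $w$, a configuration $\Sscr$, and a substitution $\theta$ for some of the variables of the pattern, one can decide in polynomial time whether $\theta$ extends to a match in $\Sscr$.
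\end{proposition}
\begin{proof}
Compute optimal weights $\lambda$ for the links. Let $X$ be the set of variables $x$, other than the clock, with $\lambda(V(x))\geq 1/2$. Apart from the clock, every variable that occurs in two atoms belongs to $X$. If a constraint relates distinct variables $T_1,T_2$ other than the clock, then $\lambda(V(T_1))+\lambda(V(T_2))\geq 1$, so one of them belongs to $X$.

Apply Lemma~\ref{lem:list} to $X$ with the weights $2\lambda$. It suffices to decide, for each of the at most $m^{2w}$ listed substitutions $\xi$, whether some match extends both $\xi$ and $\theta$. Extend $\xi$ by sending the clock, if there is one, to the global time. Discard $\xi$ if it disagrees with $\theta$ or violates a constraint whose variables all lie in $\dom(\xi)$. By the choice of $X$, each variable outside $\dom(\xi)$ occurs in exactly one atom, and each remaining constraint involves exactly one such variable. Assign the constraint to the atom containing that variable.

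Form a bipartite graph between $V$ and the occurrences of facts in $\Sscr$. Join an atom $B$ to a fact if their local match exists, agrees with $\xi$ and $\theta$, and together with $\xi$ satisfies the constraints assigned to $B$. A valid placement whose match extends $\xi$ and $\theta$ gives a matching that covers $V$. Conversely, the local matches along such a matching agree, since distinct atoms share only variables in $\dom(\xi)$. They satisfy all constraints and leave the $\Time$ fact free for the $\Time$ atom, so they define a match. Bipartite matching takes polynomial time, which completes the proof. \qed
\end{proof}

\begin{proposition}
\label{prop:candidates}
Fix $w$. Given a rule of output width at most $w$ and a configuration with $m$ facts, one can compute in polynomial time at most $m^w$ substitutions, called \emph{candidates}, such that
\begin{enumerate}
\item every match of the precondition extends a candidate; and
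\item matches that extend the same candidate give the same successor, up to the choice of fresh constants.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $X$ consist of the variables of the precondition, other than the clock, that occur in a consumed or a created atom. For each $x\in X$, the set $V(x)$ contains an output. Optimal weights for the outputs therefore satisfy the hypothesis of Lemma~\ref{lem:list}, and we take the resulting list. The consumed and created facts depend only on the values of $X$, the global time, and the fresh constants. \qed
\end{proof}

\subsection{Upper Bounds}
The upper bounds do not require heredity.

\begin{theorem}
\label{thm:upper}
Fix $n,w\in\mathbb{N}$, and let $a,b$ be fixed or given in unary. With no bound on the size of facts, the $(n,a,b)$-resilience problem belongs to
\begin{enumerate}
\item $\Sig{2n+2}$ for all PPSs;
\item $\Sig{2n+1}$ for PPSs whose critical patterns have $\lw\leq w$;
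\item $\Sig{2}$ for PPSs whose update rules have $\ow\leq w$;
\item $\NP$ for PPSs whose critical patterns have $\lw\leq w$ and whose update rules have both $\lw\leq w$ and $\ow\leq w$.
\end{enumerate}
\end{theorem}
\begin{proof}
A \emph{plan} is a script of system rules, together with a goal pattern and a placement of it in the last configuration. It is \emph{correct} if the script describes a trace ending by time $\tend$ and the final placement is valid. By Propositions~\ref{prop:length} and~\ref{prop:replay}, correct plans have polynomial size, and correctness is decidable in polynomial time. Compliance of the trace is in $\coNP$, since a valid placement of a critical pattern refutes it. If the critical patterns have $\lw\leq w$, then compliance is in $\PT$ by Proposition~\ref{prop:match}.

\smallskip\noindent\emph{Parts 1 and 2.}
We follow the quantifier structure of~\cite[Theorem~1]{tbr}. Put $\varepsilon=1$ in part~1 and $\varepsilon=0$ in part~2. We show by induction on $k$ that $k$-goodness is in $\Sig{2k+1+\varepsilon}$, where the input consists of the scenario, a configuration stored with a term table, and the time remaining until each deadline in unary. A configuration is $0$-good if and only if it has a correct plan with a compliant trace. This is a $\Sig{1+\varepsilon}$ condition.

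For $k>0$, a configuration is $k$-good if and only if there exists a plan such that, for every position $i$, update rule $r$, and placement $\pi$, the following hold.
\begin{itemize}
\item The plan is correct and its trace is compliant.
\item If the trace has an $i$th configuration, its global time is at most $\tupd$, and $\pi$ is a valid placement of the precondition of $r$ in it, then the resulting successor is $(k-1)$-good.
\end{itemize}
The quantified objects have polynomial size, and the successor is computable in polynomial time. By the induction hypothesis, the second condition is in $\Sig{2k-1+\varepsilon}$. So is the first, since it is in $\PT$ when $\varepsilon=0$ and in $\coNP$ when $\varepsilon=1$. The two outer quantifiers give $\Sig{2k+1+\varepsilon}$.

\smallskip\noindent\emph{Parts 3 and 4.}
Here we guess all reactions at once. A \emph{certificate} is a tree of depth at most $n$ with a plan at each node, where the plan at the root starts from $\Sscr_0$. Consider a node of depth less than $n$, a configuration on its trace with global time at most $\tupd$, an update rule, and one of the candidates $\theta$ computed by Proposition~\ref{prop:candidates}. For each such choice, the certificate either declares $\theta$ \emph{void}, or supplies a valid placement whose match extends $\theta$, together with a child whose plan starts from the resulting successor. If $\Sscr_0$ has $m$ facts, a node has at most $(a+b+1)m\cdot|\Escr|\cdot m^w$ children. As $n$ is fixed, the certificate has polynomial size, and all its configurations are computable in polynomial time.

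Accept a certificate of this form if all plans are correct, all traces are compliant, and no void candidate extends to a match. In that case, Proposition~\ref{prop:candidates} shows that every update successor required by Definition~\ref{def:res} starts the plan of a child, up to the choice of fresh constants. By Remark~\ref{rem:fresh} and induction from the leaves, the starting configuration of a node of depth $d$ is $(n-d)$-good. Conversely, if $\Sscr_0$ is $n$-good, we obtain an accepted certificate by choosing witnesses recursively and declaring void exactly the candidates that extend to no match.

Acceptance is a conjunction of polynomially many $\coNP$ conditions, which proves part~3. Under the hypotheses of part~4, Proposition~\ref{prop:match} decides each of these conditions in polynomial time. \qed
\end{proof}

\begin{remark}
The proof uses the progressing condition only for system rules. An arbitrary update of the form (Eq.~\ref{eq:rule}) adds at most $N$ facts, so after $n$ of them there are at most $(n+1)N$. Hence Theorem~\ref{thm:upper} also holds for update rules that are not progressing, or that consume or create critical facts. The latter case is listed as future work in~\cite{tbr}.
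\end{remark}

\subsection{Lower Bounds}
We first show that a hereditary class of unbounded width contains all patterns or rules of a very simple shape. We then give reductions that use only these shapes.

\begin{lemma}
\label{lem:sample}
Let $d\in\{1,2\}$ and $t\geq 1$. Let $E$ be a family of subsets of $V$, each of size at least $d$, with $\tau^*(V,E)>2t^2$, and let $B_0\in V$. Then there are $e_1,\ldots,e_t\in E$ and sets $D_i\subseteq e_i$ of size $d$ such that no $e_i$ contains $B_0$, and $D_i\cap e_j=\emptyset$ whenever $i\neq j$.
\end{lemma}
\begin{proof}
Write $\tau^*=\tau^*(V,E)$. Linear programming duality gives nonnegative weights on $E$, of total $\tau^*$, such that the sets containing any one element of $V$ weigh at most one together. After normalization, this is a probability distribution under which a random set contains any given element with probability at most $1/\tau^*$.

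Fix a $d$-element subset $D(e)$ of each $e\in E$. Draw $e_1,\ldots,e_t$ independently and put $D_i=D(e_i)$. Each event $B_0\in e_i$ has probability at most $1/\tau^*$. For $i\neq j$, conditioning on $e_i$ shows that $D_i$ meets $e_j$ with probability at most $d/\tau^*$. These probabilities sum to at most $(t+2t(t-1))/\tau^*<1$. \qed
\end{proof}

\begin{proposition}
\label{prop:contain}
Let $\Kscr$ and $\Uscr$ be hereditary classes of critical patterns and of progressing update rules.
\begin{enumerate}
\item If $\lw(\Kscr)=\infty$, then $\Kscr$ contains every critical pattern whose links are pairwise disjoint pairs.
\item If $\lw(\Uscr)=\infty$, then $\Uscr$ contains every progressing update rule whose only output is a singleton $\{B\}$ and whose links are pairwise disjoint pairs avoiding $B$.
\item If $\ow(\Uscr)=\infty$, then $\Uscr$ contains every progressing update rule that has no links and whose outputs are singletons.
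\end{enumerate}
\end{proposition}
\begin{proof}
Let $t$ be the number of atoms of the desired pattern or precondition. Choose a member of the class whose relevant width exceeds $2t^2$, and let $(V,L,O)$ be its shape. Note that the sets $D_i$ in Lemma~\ref{lem:sample} are pairwise disjoint.

For part~1, apply the lemma to $L$ with $d=2$ and any $B_0$. Identify each desired link with one of the sets $D_i$, and each atom in no link with an element of a further $D_i$, never using an index twice. If $V'$ is the resulting subset of $V$, then $e_i\cap V'=D_i$ whenever $D_i$ represents a link. So the desired shape is a subshape.

For part~2, do the same with $B_0$ a consumed atom, which every progressing rule has, and identify $B$ with $B_0$. The set $\{B_0\}$ belongs to $O$, and no $e_i$ contains $B_0$.

For part~3, apply the lemma to $O$ with $d=1$, and identify the desired atoms with distinct sets $D_i$. Each singleton of $V'$ then has the form $e_i\cap V'$. \qed
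\end{proof}

Our reductions start from quantified Boolean formulas. Fix $p\geq 0$. Let $X_1,\ldots,X_{2p+1}$ and $Z$ be disjoint sets of variables, with each $X_i$ nonempty, and put $X=\bigcup_i X_i$. For a CNF formula $\varphi$ over $X\cup Z$, let
\begin{align*}
\psi^+ &:= \exists X_1\,\forall X_2\cdots\exists X_{2p+1}\ \ \exists Z\,\varphi,\\
\psi^- &:= \exists X_1\,\forall X_2\cdots\exists X_{2p+1}\ \neg\exists Z\,\varphi.
\end{align*}
Deciding the truth of $\psi^+$ is $\Sig{2p+1}$-hard. Deciding the truth of $\psi^-$ is $\Sig{2p+2}$-hard, since $\neg\exists Z\,\varphi$ is a universally quantified DNF formula~\cite{stockmeyer,wrathall}.

We limit the occurrences of literals with cycles of implications, as in~\cite{tovey}. For each variable $v$, with $k\geq 0$ occurrences, add new variables $v^0,\ldots,v^k$ to $Z$. Replace the occurrences of $v$ by $v^1,\ldots,v^k$, and add the clauses expressing $v\to v^0$, $v^0\to v^1$, \ldots, $v^k\to v$. This preserves the truth of $\exists Z\,\varphi$ under each assignment to $X$. We may therefore assume that each literal over $X$ lies in exactly one clause, and each literal over $Z$ in one or two clauses.

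Number the clauses $1,\ldots,q$, and write $(v,s)$ for the literal that is true when $v$ has the value $s\in\{0,1\}$. We use the Boolean variables and the numerals as constants of a single type. Let $\Phi$ consist of the facts $\Occ(v,s,j)@0$ such that $(v,s)$ lies in clause $j$, together with $\Occ(z,s,0)@0$ for each literal $(z,s)$ over $Z$ that lies in only one clause. Thus $\Phi$ has exactly one fact for each literal over $X$, and exactly two for each literal over $Z$. For an assignment $\alpha$ to a subset of $X$, obtain $\Phi_\alpha$ from $\Phi$ by deleting the facts of the literals that $\alpha$ makes false.

In what follows, each underscore stands for a variable that occurs nowhere else. Each atom shown without a timestamp has its own unconstrained time variable. Define the pattern
\[
M:=\{\Occ(z,u_z,\_),\ \Occ(z,u_z,\_)\mid z\in Z\}\ \cup\ \{\Occ(\_,\_,j)\mid 1\leq j\leq q\},
\]
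where the $u_z$ are distinct first-order variables. Its links are the pairs $V(u_z)$, which are pairwise disjoint.

\begin{lemma}
\label{lem:sat}
Let $\alpha$ be an assignment to $X$, and let $\Sscr$ be a configuration whose $\Occ$ facts are exactly $\Phi_\alpha$. Then $M$ has a match in $\Sscr$ if and only if $\exists Z\,\varphi$ is true under $\alpha$.
\end{lemma}
\begin{proof}
Given a match $\sigma$, extend $\alpha$ by giving each $z\in Z$ the value $1-\sigma(u_z)$. The two atoms for $z$ occupy both facts of the false literal $(z,\sigma(u_z))$, and $\Phi_\alpha$ contains no fact of a false literal over $X$. The atom for clause $j$ must therefore use a fact $\Occ(v,s,j)$ whose literal $(v,s)$ is true. Hence every clause is satisfied.

Conversely, take an extension of $\alpha$ that satisfies $\varphi$. Place the two atoms for $z$ on the two facts of its false literal, and the atom for clause $j$ on the fact $\Occ(v,s,j)$ of a true literal of that clause. The clause atoms use facts with different third arguments, and none uses the fact of a false literal. So the placement is injective, and it is valid. \qed
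\end{proof}

\begin{theorem}
\label{thm:lower}
Fix $n,b\in\mathbb{N}$ and $a\geq 1$, and let $\Kscr$ and $\Uscr$ be hereditary. Then $\Res_{n,a,b}(\Kscr,\Uscr)$ is
\begin{enumerate}
\item $\NP$-hard;
\item $\Sig{2}$-hard if $\lw(\Kscr)=\infty$, or if $n\geq 1$ and $\lw(\Uscr)=\infty$;
\item $\Sig{2n+1}$-hard if $\ow(\Uscr)=\infty$;
\item $\Sig{2n+2}$-hard if $\ow(\Uscr)=\infty$ and $\lw(\Kscr)=\infty$.
\end{enumerate}
These bounds hold for scenarios with no function symbols and with predicates of arity at most three.
\end{theorem}
\begin{proof}
We construct scenarios $A^+$ and $A^-$ that, for every $n\geq p$, are $(n,a,b)$-resilient exactly when $\psi^+$ and $\psi^-$, respectively, are true. As in~\cite[Theorem~2]{tbr}, system rules play the existential blocks, updates play the universal blocks, and the system succeeds if the adversary declines to move.

\medskip\noindent\textbf{Configurations.}
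Besides $\Occ$, we use system predicates $\Turn$ and $\Used$, a goal predicate $\Goal$, and a critical predicate $\Crit$. For an assignment $\alpha$ to $X_1\cup\cdots\cup X_i$, where $0\leq i\leq 2p+1$, let
\[
\Sscr[\alpha]:=\{\Time@0,\ \Goal@0,\ \Crit@0,\ \Turn(i)@0\}\ \cup\ \Phi_\alpha\ \cup\ \{\,|\dom(\alpha)|\text{ copies of }\Used@1\,\}.
\]
The initial configuration is $\Sscr[\emptyset]$.

\medskip\noindent\textbf{Rules.}
For $1\leq i\leq 2p+1$, the rule $\mathit{move}_i$ is
\[
\begin{array}{l}
\Time@T,\ \Turn(i-1)@T_0,\ \big(\Occ(x,\_,\_)@T_x\big)_{x\in X_i}\ \mid\ T_0=T\\[2pt]
\qquad\lra\ \Time@T,\ \Turn(i)@T,\ \big(\Used@(T+1)\big)_{x\in X_i}.
\end{array}
\]
It is a system rule for odd $i$ and an update rule for even $i$. It is progressing because $X_i\neq\emptyset$. It has no links, since all its constraints involve the clock, and its outputs are singletons.

For each $x\in X_i$, the rule removes one of the two facts for $x$. Hence, if $\alpha$ assigns the first $i-1$ blocks, then $\mathit{move}_i$ is the only one of these rules that applies to $\Sscr[\alpha]$, and its results are exactly the configurations $\Sscr[\beta]$ in which $\beta$ extends $\alpha$ to $X_i$.

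\medskip\noindent\textbf{Goal and critical patterns.}
Both scenarios have the goal patterns $\{\Goal,\Turn(i)\}$ for odd $i<2p+1$. They differ as follows.
\begin{itemize}
\item $A^+$ has the further goal pattern $\{\Goal,\Turn(2p+1)\}\cup M$, and no critical pattern.
\item $A^-$ has the further goal pattern $\{\Goal,\Turn(2p+1)\}$, and the single critical pattern $\{\Crit,\Turn(2p+1)\}\cup M$.
\end{itemize}

\noindent\textbf{Correctness.}
Every instantaneous rule requires a $\Turn$ fact whose timestamp is the global time. All reachable $\Turn$ facts therefore have timestamp zero, and no instantaneous rule applies after a $\Tick$. No goal or critical pattern mentions $\Time$, so deleting the final ticks of a witness leaves a witness. We need only consider traces without ticks, and these meet both deadlines.

Let $0\leq j\leq p$, let $\alpha$ assign the first $2j$ blocks, and let $k\geq p-j$. We claim that $\Sscr[\alpha]$ is $k$-good in $A^\pm$ if and only if the part of $\psi^\pm$ following its first $2j$ quantifier blocks is true under $\alpha$. The configuration $\Sscr[\alpha]$ is neither a goal nor critical, and has no update successor. After $\mathit{move}_{2j+1}$, no instantaneous system rule applies. So the only possible witnesses are the traces $\Sscr[\alpha]\lra\Sscr[\beta]$, where $\beta$ extends $\alpha$ to $X_{2j+1}$. We argue by downward induction on $j$.

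If $j=p$, then $\Sscr[\beta]$ has no update successor. The trace is a witness if and only if $\Sscr[\beta]$ is a goal and is not critical. By Lemma~\ref{lem:sat}, this means that $\exists Z\,\varphi$ is true under $\beta$ in the case of $A^+$, and false under $\beta$ in the case of $A^-$.

If $j<p$, then $k\geq 1$, and $\Sscr[\beta]$ is a goal that is not critical. Its update successors are the configurations $\Sscr[\gamma]$ in which $\gamma$ extends $\beta$ to $X_{2j+2}$. Thus $\Sscr[\alpha]$ is $k$-good if and only if, for some $\beta$ and all such $\gamma$, the configuration $\Sscr[\gamma]$ is $(k-1)$-good. Since $k-1\geq p-(j+1)$, the induction hypothesis gives the claim. The case $j=0$, $k=n$ is the correctness of both reductions.

\medskip\noindent\textbf{An update that tests the formula.}
For $p=0$, obtain a third scenario $A^\circ$ from $A^-$ by removing the critical pattern and adding the progressing update rule
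\[
\Time@T,\ M,\ \Turn(1)@T_0\ \mid\ T_0=T\ \lra\ \Time@T,\ M,\ \Used@(T+1),
\]
whose side condition is $M$. Its only output is the singleton of its $\Turn$ atom, and its links are those of $M$. As before, we need only consider the traces $\Sscr[\emptyset]\lra\Sscr[\beta]$, all of which are now compliant and end in a goal. The new rule does not apply to $\Sscr[\emptyset]$. By Lemma~\ref{lem:sat}, it applies to $\Sscr[\beta]$ exactly when $\exists Z\,\varphi$ is true under $\beta$. Its result has no $\Turn$ fact and cannot reach a goal. Hence, for $n\geq 1$, the scenario $A^\circ$ is $(n,a,b)$-resilient if and only if $\psi^-$ is true.

\medskip\noindent\textbf{Membership in the classes.}
All three scenarios are computable in polynomial time. For $p=0$, the scenarios $A^+$ and $A^-$ have no update rules, and $A^+$ has no critical pattern. So $A^+$ proves part~1. Part~2 follows from $A^-$ with $p=0$ and Proposition~\ref{prop:contain}(1), and from $A^\circ$ and Proposition~\ref{prop:contain}(2). If $\ow(\Uscr)=\infty$, then $\Uscr$ contains all the update rules $\mathit{move}_i$ by Proposition~\ref{prop:contain}(3). Taking $p=n$, we obtain part~3 from $A^+$, and part~4 from $A^-$ and Proposition~\ref{prop:contain}(1). \qed
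\end{proof}

\noindent The bounds of Theorems~\ref{thm:upper} and~\ref{thm:lower} agree in every case.

\begin{corollary}
\label{cor:main}
Fix $n$, let $a,b$ be fixed or given in unary, and let $\Kscr$ and $\Uscr$ be hereditary. For $n\geq 1$, the problem $\Res_{n,a,b}(\Kscr,\Uscr)$ is complete for the class shown in Table~\ref{tab:main}. For $n=0$, it is $\NP$-complete if $\lw(\Kscr)<\infty$ and $\Sig{2}$-complete otherwise. In particular, $(n,a,b)$-resilience of arbitrary PPSs is $\Sig{2n+2}$-complete. All of these statements also hold when facts are required to have size at most four.
\end{corollary}

The theorem of~\cite{tbr} is recovered from Theorem~\ref{thm:upper}(2) with $w=\eta$, and from Theorem~\ref{thm:lower}(3) with $\Kscr=\emptyset$ and $\Uscr$ the class of all progressing update rules.

\begin{corollary}
\label{cor:compliance}
Let $\Kscr$ be a class of critical patterns. Deciding whether a given trace is compliant with a given $\CS\subseteq\Kscr$ is in $\PT$ if $\lw(\Kscr)<\infty$. It is $\coNP$-complete if $\Kscr$ is hereditary and $\lw(\Kscr)=\infty$.
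\end{corollary}
\begin{proof}
The upper bounds follow from Propositions~\ref{prop:match} and~\ref{prop:replay}. The construction of $\Phi$ and $M$, and Lemma~\ref{lem:sat}, also apply with $X=\emptyset$. The trace whose only configuration is $\{\Time@0,\Crit@0\}\cup\Phi$ is then compliant with the pattern $\{\Crit\}\cup M$ if and only if $\varphi$ is unsatisfiable. This pattern lies in $\Kscr$ by Proposition~\ref{prop:contain}(1). \qed
\end{proof}

\section{Computational Complexity with the Bounds as Input}
\label{sec:input}
We now take $(A,n,a,b)$ as the input. In the \emph{size-bounded} version, the input also includes a number $s$ in unary, with the promise that every fact reachable from $\Sscr_0$ by rules of $\Rscr\cup\Escr$ has size at most $s$. We use the theorems of Chandra, Kozen, and Stockmeyer~\cite{cks} that alternating polynomial time, polynomial space, and exponential time equal $\PSPACE$, $\EXPT$, and $\EXPS$, respectively.

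\begin{theorem}
\label{thm:input}
Deciding whether a PPS is $(n,a,b)$-resilient is complete for the following classes.
\begin{center}
\upshape
\begin{tabular}{l@{\hspace{14pt}}l@{\hspace{20pt}}c@{\hspace{14pt}}c}
\toprule
$a,b$ & $n$ & size-bounded & no size bound \\
\midrule
unary & unary or binary & $\PSPACE$ & $\PSPACE$ \\
binary & fixed or unary & $\PSPACE$ & $\NEXPT$ \\
binary & binary & $\EXPT$ & $\EXPS$ \\
\bottomrule
\end{tabular}
\end{center}
Each lower bound holds with $b=0$, with $\CS=\emptyset$, and for a fixed choice of $\Rscr$, $\Escr$, and $\GS$.
\end{theorem}
\begin{proof}
Separating the first configuration of a witness from the rest shows that $\Sscr$ is $k$-good if and only if the following three conditions hold.
\begin{description}
\item[(G1)] $\Sscr$ is not critical, and its global time is at most $\tend$.
\item[(G2)] If $k>0$ and the global time is at most $\tupd$, then all update successors of $\Sscr$ are $(k-1)$-good.
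\item[(G3)] $\Sscr$ is a goal or has a $k$-good system successor.
\end{description}

\noindent\textbf{Upper bounds for the first and third rows.}
Let $\Sscr_0$ have $m$ facts. An alternating machine starts from $(\Sscr_0,n)$ and, at each pair $(\Sscr,k)$, first rejects if the global time exceeds $\tend$. Otherwise it chooses one of the three conditions universally. For (G1), it chooses a critical pattern and a placement universally, and accepts if the placement is invalid. For (G2), it chooses an update rule and a placement universally. It accepts if the placement is invalid or the premise of (G2) fails, and otherwise continues from the successor with $k-1$. For (G3), it either guesses a valid placement of a goal pattern and accepts, or guesses a system step and continues with $k$.

Each branch follows a trace with at most $a+b+1$ ticks, which by Proposition~\ref{prop:length} has fewer than $(a+b+2)m$ steps. Induction on the height of the computation tree shows that the machine is correct. By Proposition~\ref{prop:replay}, it runs in time polynomial in $N+a+b$. This gives $\PSPACE$ for unary $a,b$, and $\EXPS$ in general.

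In the size-bounded version, a configuration contains at most $msN$ ground constants. By Remark~\ref{rem:fresh}, we may draw all of them from a pool of $msN+N$ constants of each type that includes those of $\Sscr_0$. No timestamp seen by the machine exceeds $\tend+1+D$, where $D$ is the largest number in $A$. Call a configuration \emph{small} if it has $m$ facts of size at most $s$, uses only this pool, and obeys this bound on timestamps. Small configurations can be written out in polynomial space. The machine need only store the current pair $(\Sscr,k)$, which gives $\EXPT$.

\medskip\noindent\textbf{Upper bounds for the second row.}
In the size-bounded version, $k$-goodness is reachability of a goal, by system steps, in the graph of small configurations that satisfy (G1) and (G2). Successors that are not small may be ignored, since by the promise this does not affect the configurations reachable from $\Sscr_0$ by time $\tend$. Goals, edges, and (G1) can be tested in polynomial space by running through all placements. The same holds for (G2), given a subroutine for $(k-1)$-goodness. Savitch's algorithm~\cite{savitch} therefore decides $k$-goodness using the space of that subroutine plus a polynomial that does not depend on $k$. For fixed or unary $n$, the total space is polynomial.

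Without the size bound, guess a tree of plans of depth at most $n$, with one child for every valid placement of every update rule at every position whose global time is at most $\tupd$. A node has at most $(a+b+1)m\cdot N^{N+1}$ children, so for fixed or unary $n$ the tree has size $2^{N^{O(1)}}$. Proposition~\ref{prop:replay} computes all its configurations in exponential time. Running through all placements then verifies that the plans are correct, that their traces are compliant, and that no child is missing. This gives $\NEXPT$.

\medskip\noindent\textbf{Simulation of a machine.}
Fix an alternating Turing machine with one tape, infinite to the right, whose head never leaves the tape. Every state is existential or universal, and a machine configuration without successors accepts exactly when its state is universal. Suppose that all branches on input $u$ halt within $h\geq 1$ steps.

Regard tape symbols as unary function symbols, so that words become terms ending in a constant $\nil$. Encode a machine configuration $C$ as $F_C=\St(q,l,r)$. Here $q$ is the state, $l$ is the word to the left of the head in reverse order, and $r$ is a nonempty word that starts under the head and is followed only by blanks. Write $\Box$ for the blank. A transition from state $q$ reading $c$ to state $q'$ writing $c'$ gives the following replacements, for all tape symbols $d$:
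\[
\begin{array}{l@{\qquad}l}
\St(q,d(x),c(y))\ \mapsto\ \St(q',x,d(c'(y))) & \text{for a left move,}\\[2pt]
\St(q,x,c(d(y)))\ \mapsto\ \St(q',c'(x),d(y)) & \text{for a right move,}\\[2pt]
\St(q,x,c(\nil))\ \mapsto\ \St(q',c'(x),\Box(\nil)) & \text{for a right move.}
\end{array}
\]
Each replacement $F\mapsto F'$ becomes the progressing rule
\[
\Time@T,\ F@T_1\ \mid\ T_1=T\ \lra\ \Time@T,\ F'@(T+1).
\]
It is a system rule if $q$ is existential and an update rule if $q$ is universal. There are no critical patterns. For each universal state $q$, there is a goal pattern
\[
\big\langle\,\{\Time@T,\ \Goal@T_0,\ \St(q,x,y)@T_1\},\ \{T_1=T\}\,\big\rangle.
\]
Write $[C,t]$ for $\{\Time@t,\Goal@0,F_C@t\}$. Let $\Sscr_0=[C_0,0]$, where $C_0$ is the initial machine configuration on $u$, and set $a=h$ and $b=0$.

Suppose that $C$ is reached in $t$ steps, and that $k\geq h-t$ or $\Escr=\emptyset$. We claim that $[C,t]$ is $k$-good if and only if $C$ is accepting. A $\Tick$ from $[C,t]$ leaves the $\St$ fact permanently in the past, so no goal can follow it. A transition to $C'$ is possible only if $t<h$. It produces a configuration that is not a goal and to which only $\Tick$ applies, with result $[C',t+1]$. For every $k'$, this intermediate configuration is therefore $k'$-good exactly when $[C',t+1]$ is.

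Now use downward induction on $t$. Condition (G1) always holds at $[C,t]$. If $C$ is existential, then $[C,t]$ is not a goal and has no update successor. By (G3), it is $k$-good if and only if $[C',t+1]$ is $k$-good for some successor $C'$. If $C$ is universal, then $[C,t]$ is a goal, so only (G2) matters. When $C$ has no successor, (G2) holds and $C$ accepts. Otherwise $t<h$ and $\Escr\neq\emptyset$, so $k\geq 1$, and (G2) says that $[C',t+1]$ is $(k-1)$-good for every successor $C'$. In each case the claim follows. Thus the scenario is $(n,h,0)$-resilient exactly when $u$ is accepted, provided that $n\geq h$ or $\Escr=\emptyset$.

\medskip\noindent\textbf{Lower bounds.}
For each entry of the table, choose a machine for a complete language, with a step counter if necessary so that all branches halt. For the first row, take an alternating polynomial-time machine and $n=h$, which is polynomial in $|u|$. For the second row, take a deterministic polynomial-space machine or a nondeterministic exponential-time machine. Its only universal state is the accepting state, so $\Escr=\emptyset$ and $n$ is arbitrary. For the third row, take an alternating polynomial-space or exponential-time machine and $n=h$. In the last two rows, $h$ has polynomially many bits. The size of a reachable fact is at most linear in $|u|$ plus the space used by the machine. Hence the polynomial-time and polynomial-space machines give instances of the size-bounded version. \qed
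\end{proof}

\section{Conclusions and Related Work}
\label{sec:related}
For PPSs with a fixed number $n$ of updates and fixed or unary time bounds, the two hypotheses of~\cite{tbr} play different roles. The bound on fact size can be dropped at no cost. The assumption of $\eta$-simplicity can be weakened to bounded link width. Among hereditary classes of critical patterns, with unrestricted update rules, it can be weakened no further unless the polynomial hierarchy collapses. Moreover, the level of the hierarchy grows with $n$ only if the update rules have unbounded output width.

The closest work is~\cite{tbr}, from which we take the model, the quantifier structure in the first two parts of Theorem~\ref{thm:upper}, and the arrangement of turns in Theorem~\ref{thm:lower}. Without time bounds, Alturki et al.~\cite{alturki} proved that resilience is $\PSPACE$-complete for balanced systems with facts of bounded size. The size-bounded entry in the second row of Theorem~\ref{thm:input} is the time-bounded counterpart of their result. Other properties of progressing systems are analyzed in~\cite{formats,guttman}, and Akshay et al.~\cite{akshay} study a different notion of resilience for timed automata. Gr\"une et al.~\cite{gruene} show that many multi-stage robust optimization problems are complete for odd levels of the hierarchy when the number of stages is fixed, and for $\PSPACE$ when it is part of the input.

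Our treatment of patterns draws on several earlier ideas. Benanav, Kapur, and Narendran~\cite{bkn} used bipartite matching to solve associative-commutative matching of terms without repeated variables. Proposition~\ref{prop:match} combines this idea with the fractional cover bound of~\cite{gm,agm}. Verma and Ramakrishnan~\cite{vr} showed that two occurrences of each variable already make associative matching and commutative matching $\NP$-complete, and Lemma~\ref{lem:sat} is a statement of the same kind for multisets of facts. The strategy of finding a canonical hard family inside each intractable hereditary class follows Jansen and Marx~\cite{jm}, whose dichotomy for subgraph testing also fixes a small part of the pattern and then solves a matching problem. They find their hard families by Ramsey arguments, while Lemma~\ref{lem:sample} samples from a dual solution. Matches are also closely related to edge-injective homomorphisms, whose counting problem is studied in~\cite{cdr}.

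Some questions remain open. Our lower bounds rely on heredity, so they do not classify arbitrary classes of unbounded width, or classes that also restrict the use of predicates and constants. We have not restricted the shapes of system rules or goal patterns, and doing so may reveal cases below $\NP$. Finally, all our results concern discrete time, and it would be interesting to know whether Table~\ref{tab:main} persists in real-time models.

\end{document}
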